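# One-Particle FastSLAM 2.0: When and How Fast It Recovers the Map in Linear-Gaussian SLAM

Claude

*Autonomous unpublished manuscript*

## Abstract

This article corrects and strengthens the convergence theorem for FastSLAM 2.0 in linear-Gaussian SLAM. That theorem asserts convergence in expectation with one particle, provided that one feature is known and all features are seen infinitely often. We show that this hypothesis is insufficient, and we replace it. Our positive results assume one particle, known data association, a fixed observation schedule, and noise covariances that are bounded above and below and diagonal in common coordinates. This covers all constant positive definite covariances under the standard initialization. We prove that convergence in expectation from all initial errors is equivalent to almost sure and mean square convergence. When the unknown features are seen comparably often, we give a necessary and sufficient condition on the schedule. For arbitrary schedules we give a sufficient condition with an optimal exponent. For periodic schedules and constant noise we find the exact order of the mean square error. On a loop, halving an initial offset takes a number of laps exponential in the number of features.

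## 1 Introduction

In simultaneous localization and mapping (SLAM), a robot estimates the positions of surrounding features together with its own pose. The Kalman filter solution stores all correlations between these estimates, and its convergence in the linear-Gaussian case is classical [3]. FastSLAM instead samples the robot path and keeps a separate small filter for each feature. With a single particle, it retains no correlations at all.

The theoretical support for this economy is a theorem of Montemerlo et al. [7], presented in full by Thrun et al. [9]. It states that one-particle FastSLAM 2.0 converges in expectation to the true map in linear-Gaussian SLAM, if one feature is known and every feature is observed infinitely often. We know of no later sharpening. The theorem does not say whether an individual run recovers the map, and [9] lists the speed of convergence as an open problem. Simulations by Bailey, Nieto, and Nebot [1] later showed that FastSLAM underestimates its own error.

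The errors of the algorithm follow an averaging process, so the closest mathematical work concerns consensus. Hendrickx and Tsitsiklis [4] and Touri and Nedić [10] characterize consensus through the graph of interactions with infinite total weight, when influence is reciprocal up to a constant factor. Martin and Girard [5] let this factor grow slowly, and Martin and Hendrickx [6] allow reciprocity on average over time. Wang [11] obtains polynomial rates for agents whose self-confidence grows with experience. These results do not apply directly to FastSLAM. A feature pulls on the pose more strongly than the pose pulls back, by a factor proportional to the number of its sightings. Moreover, the pose receives noise that never decays.

This article establishes four results for the one-particle algorithm, under the assumptions of Section 2:

- For every schedule, the map is recovered with probability one or with probability zero, and a single noise-free run decides which.
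- If the unknown features are seen comparably often, recovery is equivalent to the connectivity of an explicit graph.
- Without that restriction, the divergence of an explicit series suffices, and its exponent cannot be lowered.
- For periodic schedules and constant noise, a Perron eigenvalue gives the exact rate. We compute it in closed form for loops.

We also give two counterexamples to the theorem of [7, 9] as stated. The second applies to any number of particles.

Our proofs borrow the rank-weighted sums and the separation argument of [4], the propagation of gaps between ranks from [5], and a bisection argument for maximal inequalities [8]. The main new device is a pose term that makes the rank-weighted sums monotone despite the lack of reciprocity.

## 2 The Linear-Gaussian SLAM Problem

The map consists of a known feature $\theta_0$, called the *anchor*, and $N\ge1$ unknown features $\theta_1,\dots,\theta_N$. At time $t$ the robot applies a control $u_t$ and sights feature $n_t$:

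$$s_t=s_{t-1}+u_t+\delta_t,\qquad z_t=\theta_{n_t}-s_t+\varepsilon_t .$$

The noises $\delta_t\sim\mathcal N(0,P_t)$ and $\varepsilon_t\sim\mathcal N(0,R_t)$ are all independent. The *schedule* $n_1,n_2,\dots$ is deterministic and known. Throughout, every unknown feature occurs in it infinitely often.

The particle holds a pose $\tilde s_t$, feature means $\mu_{n,t}$, and covariances $\Sigma_{n,t}$, with $\mu_{0,t}=\theta_0$ and $\Sigma_{0,t}=0$. For $n=n_t$, put

$$\hat s_t=\tilde s_{t-1}+u_t,\quad Q_t=R_t+\Sigma_{n,t-1},\quad A_t=P_t(P_t+Q_t)^{-1},\quad K_t=\Sigma_{n,t-1}Q_t^{-1}.$$

FastSLAM 2.0 draws an independent $\xi_t\sim\mathcal N(0,A_tQ_t)$ and sets

$$\begin{aligned}
\tilde s_t&=\hat s_t-A_t(z_t-\mu_{n,t-1}+\hat s_t)+\xi_t,\\
\mu_{n,t}&=\mu_{n,t-1}+K_t(z_t-\mu_{n,t-1}+s_t^*),\qquad \Sigma_{n,t}=(I-K_t)\Sigma_{n,t-1}.
\end{aligned}$$

The other features are unchanged. Equation (98) of [9] uses the *predicted* pose $s_t^*=\hat s_t$, while the Bayes update (50) of [9] calls for the *sampled* pose $s_t^*=\tilde s_t$. All our results cover both updates.

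Write $\alpha_t=\tilde s_t-s_t$ and $\beta_{n,t}=\mu_{n,t}-\theta_n$ for the errors, and $\beta_t=(\beta_{1,t},\dots,\beta_{N,t})$. With $\nu_t=\alpha_{t-1}-\beta_{n,t-1}-\delta_t+\varepsilon_t$, substitution gives

$$\begin{aligned}
\alpha_t&=\alpha_{t-1}-\delta_t-A_t\nu_t+\xi_t,\\
\beta_{n,t}&=\beta_{n,t-1}+\begin{cases}K_t\nu_t&\text{(predicted)},\\ K_t\big((I-A_t)\nu_t+\xi_t\big)&\text{(sampled)}.\end{cases}
\end{aligned}\tag{1}$$

Time $0$ is any moment at which all features have been initialized. The *initial error* $(\alpha_0,\beta_0)$ is fixed but arbitrary. Convergence in expectation has content only in this generality, since a zero initial error keeps the expected error at zero forever.

All theorems below use the following assumption.

**Assumption 1.** *In some fixed linear coordinate system, all $P_t$, $R_t$, and $\Sigma_{n,0}$ ($n\ge1$) are diagonal, with diagonal entries in an interval $[\sigma_-,\sigma_+]\subset(0,\infty)$.*

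Two positive definite forms can always be diagonalized together. The assumption therefore holds for arbitrary constant positive definite $P$ and $R$ when features are initialized from their first measurement, as in [9], because each $\Sigma_{n,0}$ is then a multiple of $R$. We use these coordinates from now on.

## 3 Convergence of FastSLAM 2.0 With One Particle

### 3.1 From Expectation to Individual Runs

Our first result shows that the natural notions of convergence coincide. The proofs for this section are in Appendix B.

**Theorem 1.** *Under Assumption 1, the following are equivalent for every schedule.*

*(a) $E[\beta_t]\to0$ for every initial error.*

*(b) $E[\beta_t]\to0$ for the initial error whose entries all equal $1$.*

*(c) $\beta_t\to0$ almost surely and in mean square, for every initial error.*

*(d) $\beta_t\to0$ with positive probability, for some initial error.*

When these statements hold, we say that FastSLAM *recovers the map*.

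### 3.2 Balanced Schedules

Let $k_{n,t}$ be one plus the number of sightings of feature $n$ at times $1,\dots,t$. Let $m_t$ be one plus the total number of sightings of unknown features at these times. A schedule is *balanced* if, for some $c>0$, we have $k_{n,t}\ge c\,m_t$ for all $n\ge1$ and all $t$. This places no restriction on the anchor. For $N=1$, every schedule is balanced.

The *switching graph* has vertices $0,\dots,N$. It joins $i\ne j$ when

$$\sum_{t\ge2:\ \{n_{t-1},n_t\}=\{i,j\}}\frac1{m_t}=\infty. \tag{2}$$

**Theorem 2.** *Under Assumption 1, let the schedule be balanced. For every initial error, each $\beta_{n,t}$ converges almost surely and in mean square to a limit $\beta_{n,\infty}$, where $\beta_{0,\infty}=0$. Almost surely, $\beta_{i,\infty}=\beta_{j,\infty}$ exactly when $i$ and $j$ lie in the same component of the switching graph. In particular, FastSLAM recovers the map if and only if this graph is connected.*

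Recovery thus depends on how often the robot switches between features, and not on the noise levels. The theorem also covers balanced schedules that never sight the anchor. There the limiting map is correct up to a common translation if and only if the unknown features form one component.

### 3.3 Arbitrary Schedules

A *round* is a time interval in which all $N+1$ features are sighted. The $i$-th *window* is the interval $\{t\ge1:2^i\le m_t<2^{i+1}\}$. Let $\rho_i\in[0,1]$ be the largest number of disjoint rounds inside this window, divided by $2^i$.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) If $\sum_i\rho_i^N=\infty$, then FastSLAM recovers the map. For every schedule,*

$$\|E[\beta_t]\|\le C\exp\Big(-c\sum_{i:\,2^{i+1}\le m_t}\rho_i^N\Big)\,\|(\alpha_0,\beta_0)\|$$

*in the maximum norm, where $c,C>0$ depend only on $N$ and $\sigma_\pm$.*

*(b) The exponent $N$ is optimal. For every $N$ there is a schedule with $\sum_i\rho_i^p=\infty$ for all $0<p<N$ on which FastSLAM does not recover the map. For $N\ge2$, its switching graph is connected.*

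For instance, recovery is guaranteed if the gaps between sightings of each feature, including the anchor, are $O((\log t)^{1/N})$. Part (b) also shows that balance cannot be dropped from Theorem 2.

## 4 Convergence Speed

### 4.1 Periodic Schedules

Suppose that the noise is constant and that the schedule has period $L$, with $L_n\ge1$ sightings of each feature $n=0,\dots,N$ per period. Coordinates evolve independently, so we state the result for one coordinate, with noise variances $P$ and $R$.

Put $q=R/(P+R)$. Let $\kappa=1$ for the predicted update and $\kappa=q$ for the sampled update. Extend the schedule periodically to all integers, and define

$$\Gamma_{ij}=\frac{1-q}{L_i}\sum_{1\le t\le L:\ n_t=i}\ \ \sum_{l\ge1:\ n_{t-l}=j}q^{l-1},\qquad 1\le i,j\le N .$$

This matrix has positive entries and row sums below one. Its Perron eigenvalue $\varrho$ therefore lies in $(0,1)$. Set $\lambda=\kappa(1-\varrho)$. We write $\asymp$ for equality up to positive factors that are bounded above and below uniformly in time.

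**Theorem 4.** *In this setting, for every initial error, every $n\ge1$, and all large $t$,*

$$E[\beta_{n,t}^2]\asymp\begin{cases}t^{-2\lambda}&\text{if }\lambda<1/2,\\ t^{-1}\log t&\text{if }\lambda=1/2,\\ t^{-1}&\text{if }\lambda>1/2.\end{cases}$$

*Moreover $E[\beta_{n,t}]=O(t^{-\lambda})$, and this order is attained when all entries of the initial error are positive.*

A transition at $1/2$ is familiar from stochastic approximation [2], and a spectral exponent appears in the noise-free model of [11]. The variance reported by FastSLAM is $\Sigma_{n,t}\asymp1/t$. For $\lambda\le1/2$, the filter is therefore overconfident by an unbounded factor, a rigorous instance of the effect observed in [1].

### 4.2 Loop Closing

The *loop* is the schedule that repeats the lap $0,1,\dots,N$.

**Theorem 5.** *Consider one coordinate on the loop, under Assumption 1.*

*(a) For constant noise,*

$$\lambda=\frac{\kappa}{1+q^{1/N}+q^{2/N}+\dots+q}.$$

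*(b) If all entries of the initial error equal $1$, then after $k$ laps the expected error of feature $N$ is at least $1-(k+1)^Ce^{-cN}$. Here $c,C>0$ depend only on $\sigma_\pm$.*

For fixed noise, the exponent $\lambda$ thus has order $1/N$. With the sampled update it is below $1/2$ on every loop. By (b), halving an initial offset takes exponentially many laps in $N$.

The data are much more informative than this suggests. The quantity $z_t-z_{t-1}+u_t$ is an unbiased measurement of $\theta_{n_t}-\theta_{n_{t-1}}$. Summing along the loop and averaging over $k$ laps locates each feature with variance $O(N/k)$.

Theorems 4 and 5 are proved in Appendix C.

## 5 Two Counterexamples

### 5.1 Infinitely Many Sightings Do Not Suffice

Take one dimension, $N=1$, and $P=R=\Sigma_{1,0}=1$, with the schedule

$$0,\,1,\ \ 0,0,\,1,1,\ \ 0,0,0,\,1,1,1,\ \dots$$

Each feature has frequency $1/2$. The $j$-th pair of blocks contributes $O(j^{-2})$ to (2), so the switching graph has no edge. By Theorem 2, the estimate converges almost surely to a wrong location, even from zero initial error. By Theorem 1, the expected error does not tend to zero when $\alpha_0=\beta_{1,0}=1$.

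This contradicts the theorem of [7, 9]. The proof in [9] infers convergence from repeated shrinkage of the error. The feature gains decay, however, and the total shrinkage can stop short of zero.

### 5.2 Assumption 1 Cannot Be Reduced to Boundedness

Take two dimensions, $N=1$, $\Sigma_{1,0}=I$, and the periodic schedule $0,0,1$. Let

$$U_1=\begin{pmatrix}1/2&2\\0&1/4\end{pmatrix},\qquad U_2=U_1^T,\qquad U_2U_1=\begin{pmatrix}1/4&1\\1&65/16\end{pmatrix}.$$

Write $U_j=T_jDT_j^{-1}$ with $D=\operatorname{diag}(1/2,1/4)$. At step $j=1,2$ of each period, use the positive definite covariances $R_t=T_jDT_j^T$ and $P_t=T_j(I-D)T_j^T$. Then $I-A_t=U_j$. At the third step use $P_t=R_t=I$. There $A_t$ is a scalar at most $1/2$, and the feature gain is a scalar between $c/t$ and $1/2$.

Let $\Phi(t,l)$ be the noise-free evolution of (1) from time $l$ to time $t$, and let $\mathbf 1$ be the all-ones vector. All entries of $\Phi(t,l)$ are nonnegative. Starting from $\mathbf 1$, the second pose coordinate at least doubles in every period, and it feeds all other coordinates. Hence, entrywise,

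$$\Phi(t,0)\mathbf 1\ge c\,2^{t/3}(t+1)^{-1}\mathbf 1. \tag{3}$$

The expected map error diverges exponentially.

More particles do not help. With $M$ particles, each one obeys (1) along its line of ancestors. Let $\Xi_l$ be the largest absolute entry of the noise added to any particle at step $l$, so that $E[\Xi_l]\le C_M$. Suppose all particles start with error $x\mathbf 1$. By (3), the error of each particle at time $t$ is entrywise at least

$$x\,\Phi(t,0)\mathbf 1-\sum_{l\le t}\Xi_l\,\Phi(t,l)\mathbf 1\ \ge\ \Big(x-C\sum_{l\ge1}(l+1)2^{-l/3}\,\Xi_l\Big)\Phi(t,0)\mathbf 1 .$$

For large $x$, the expectation diverges. Thus Corollary 1 of [9], which permits time-varying covariances, fails for every $M$.

## 6 Discussion

This article replaced the convergence theorem for one-particle FastSLAM 2.0 by almost sure statements. Under Assumption 1, the criterion is exact for balanced schedules, and the sufficient condition for general schedules has the best possible exponent. A single particle does recover a loop of any size, but the time it needs to remove an offset is exponential in that size.

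Our positive results do not cover several particles. Resampling selects among the sampling noises, so the surviving path is no longer driven by independent centered noise. Whether Theorem 2 extends to that case remains open. We have also not treated schedules that depend on the realized noise.

## Appendix A: The Scalar Error Equations

Under Assumption 1 the coordinates decouple, so it suffices to treat one of them. The letters $c,C$ denote positive constants that do not depend on time and may change between occurrences. Vector inequalities are entrywise, and $\|\cdot\|$ is the maximum norm.

Put $\gamma_t=K_t$ for the predicted update and $\gamma_t=K_t(1-A_t)$ for the sampled update. At anchor sightings, $\gamma_t=0$. Let $\underline A=\sigma_-/(3\sigma_+)$ and $\bar q=1-\underline A$. For $n=n_t\ge1$ we have $K_t=\Sigma_{n,t}/R_t$, and $1/\Sigma_{n,t}$ is a sum of $k_{n,t}$ numbers in $[1/\sigma_+,1/\sigma_-]$. Consequently

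$$\underline A\le A_t\le\bar q,\qquad \gamma_t\le\bar q,\qquad \frac c{k_{n_t,t}}\le\gamma_t\le\frac C{k_{n_t,t}}\ \text{ if }n_t\ne0, \tag{4}$$

with constants depending only on $\sigma_\pm$. In particular, $\sum_t\gamma_t^2<\infty$.

A *solution* is a sequence $x_t=(a_t,b_{1,t},\dots,b_{N,t})$ that obeys the noise-free form of (1):

$$d_t=a_{t-1}-b_{n_t,t-1},\qquad a_t=a_{t-1}-A_td_t,\qquad b_{n_t,t}=b_{n_t,t-1}+\gamma_td_t .$$

Here $b_{0,t}=0$, and the other entries are unchanged. We call $a_t$ and $b_{n,t}$ the *values* of the pose and of feature $n$. Write $x_t=W_tx_{t-1}$ and $\Phi(t,\tau)=W_t\cdots W_{\tau+1}$. Each $W_t$ is nonnegative, with diagonal entries at least $\underline A$, and

$$\underline A\,\mathbf 1\le W_t\mathbf 1\le\mathbf 1. \tag{5}$$

Let $e_*$ and $e_n$ be the unit vectors of the pose and of feature $n$, with $e_0=0$. By (1), the error $X_t=(\alpha_t,\beta_t)$ satisfies

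$$X_t=W_tX_{t-1}+\eta_te_*+\gamma_t\eta_t'e_{n_t}, \tag{6}$$

where $\eta_t=\xi_t-(1-A_t)\delta_t-A_t\varepsilon_t$. We have $\eta'_t=\varepsilon_t-\delta_t$ for the predicted update and $\eta'_t=\varepsilon_t-\delta_t+\xi_t/(1-A_t)$ for the sampled update.

The pairs $(\eta_t,\eta_t')$ are independent centered Gaussians with bounded covariances. Each is nondegenerate, because the coefficient vectors of $\varepsilon_t$ and $\xi_t$ are linearly independent.

To remove the persistent pose noise, put

$$\zeta_0=0,\qquad\zeta_t=(1-A_t)\zeta_{t-1}+\eta_t,\qquad\chi_t=\zeta_{t-1}+\eta_t'.$$

Then $\tilde X_t=X_t-\zeta_te_*$ has the same feature entries as $X_t$, and $\tilde X_t=W_t\tilde X_{t-1}+\gamma_t\chi_te_{n_t}$. Therefore

$$\tilde X_t=\Phi(t,\tau)\tilde X_\tau+Y(\tau,t),\qquad Y(\tau,t)=\sum_{\tau<l\le t}\gamma_l\chi_l\,\Phi(t,l)e_{n_l}. \tag{7}$$

The coefficients of $(\eta_l,\eta_l')$ in $\chi_t$ are $O(\bar q^{\,t-l})$. It follows that $|\operatorname{Cov}(\chi_l,\chi_t)|\le C\bar q^{\,|t-l|}$, and so, for all real $y_l$,

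$$\operatorname{Var}\Big(\sum_l y_l\chi_l\Big)\le C\sum_l y_l^2. \tag{8}$$

## Appendix B: Convergence

The first two lemmas reduce the random problem to the behavior of $\Phi$.

**Lemma 1.** *The variables $Z_\tau=\sup_{t\ge\tau}\|Y(\tau,t)\|$ belong to $L^4$ and tend to zero in $L^4$.*

**Proof of Lemma 1.** Put $v(\tau,t)=\sum_{\tau<l\le t}\gamma_l^2$ and $Z(\tau,t)=\max_{\tau\le l\le t}\|Y(\tau,l)\|$. By (5), (8), and Gaussianity, the $L^4$ norm of $\|Y(\tau,t)\|$ is at most $C_0v(\tau,t)^{1/2}$. We show by induction on $t-\tau$ that

$$\|Z(\tau,t)\|_{L^4}\le C_1v(\tau,t)^{1/2},\qquad C_1=C_0/(1-2^{-1/4}).$$

The case $t=\tau$ is trivial. Otherwise write $v=v(\tau,t)$, and take the first $h>\tau$ with $v(\tau,h)\ge v/2$. Then $v(\tau,h-1)$ and $v(h,t)$ are at most $v/2$. For $l\ge h$ we have $Y(\tau,l)=\Phi(l,h)Y(\tau,h)+Y(h,l)$. Hence

$$Z(\tau,t)\le\|Y(\tau,h)\|+\max\{Z(\tau,h-1),Z(h,t)\}.$$

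The right side has $L^4$ norm at most $C_0v^{1/2}+(2C_1^4v^2/4)^{1/4}=C_1v^{1/2}$. Now let $t\to\infty$ and use $\sum\gamma_l^2<\infty$. *qed.*

**Lemma 2.** *Let $\omega$ be a row vector with $\omega e_*=0$.*

*(i) If $\lim_t\omega\Phi(t,\tau)$ exists for every $\tau$, then $\omega X_t$ converges almost surely and in mean square. If all these limits vanish, then the limit of $\omega X_t$ is zero.*

*(ii) If $\omega X_t\to0$ with positive probability for some $X_0$, then $\omega\Phi(t,\tau)\to0$ for every $\tau$.*

**Proof of Lemma 2.** (i) By (7), the upper and lower limits of $\omega X_t=\omega\tilde X_t$ differ by at most $CZ_\tau$, for every $\tau$. In the vanishing case, $\limsup_t|\omega X_t|\le CZ_\tau$. Lemma 1 gives almost sure convergence. The bound $|\omega X_t|\le C(\|X_0\|+Z_0)$ then gives mean square convergence.

(ii) Consider the subspaces $\mathcal V_\tau=\{x:\omega\Phi(t,\tau)x\to0\}$. Fix $\tau\ge1$, and condition on all noise pairs except $(\eta_\tau,\eta_\tau')$. By (6), the values of this pair for which $\omega X_t\to0$ form an affine subset of the plane, possibly empty. By Fubini's theorem, this set has positive Gaussian measure for some value of the other pairs. It is then the whole plane, so $e_*,e_{n_\tau}\in\mathcal V_\tau$.

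For every $x$, the vector $W_\tau x-x$ lies in the span of $e_*$ and $e_{n_\tau}$. Thus $\mathcal V_{\tau-1}=\{x:W_\tau x\in\mathcal V_\tau\}=\mathcal V_\tau$. All these subspaces coincide, and they contain $e_*$ and every $e_n$. *qed.*

**Proof of Theorem 1.** The implications (c)⇒(a)⇒(b) and (c)⇒(d) are immediate. Lemma 2 with $\omega=e_n^T$ gives (d)⇒(c). Finally, (5) yields $\Phi(t,\tau)\mathbf 1\le\underline A^{-\tau}\Phi(t,0)\mathbf 1$. So (b) implies $e_n^T\Phi(t,\tau)\to0$ for all $n$ and $\tau$, and Lemma 2(i) gives (c). *qed.*

We next construct a monotone potential. Fix $h\in\{1,\dots,N\}$, $B\ge1$, and $g>0$. Put $w_j=B^{1-j}$ for $0\le j\le h$, and $w_j=0$ for $j>h$. For $x\in[0,1]^{N+1}$, let $b_{(1)}\ge\dots\ge b_{(N)}$ be the sorted values of the unknown features, and let $J(y)=\#\{n\ge1:b_n>y\}$. Define

$$V=\sum_{j=1}^hw_jb_{(j)}=\int_0^1\sum_{j=1}^{J(y)}w_j\,dy,\qquad H=g\int_0^aw_{J(y)}\,dy .$$

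Here $V$ is the rank-weighted sum of [4], and $H\in[0,gB]$ is the pose term.

**Lemma 3.** *Consider a solution with values in $[0,1]$, and a step $t$ at which either $n_t=0$ or*

$$2g\le\gamma_t\le\underline A\min\{1,\,gB/2\}. \tag{9}$$

*With $J$ evaluated after the step, $V+H$ decreases by at least*

$$\tfrac12\underline A\,g\,w_{J(a_t)}\,d_t\quad\text{if }d_t\ge0,\qquad\qquad g\,w_{1+J(b_{n_t,t})}\,|d_t|\quad\text{if }d_t<0 .$$

**Proof of Lemma 3.** Since $A_t+\gamma_t\le1$, the pose and the sighted feature approach each other without crossing. We move the feature first and the pose second.

Suppose $d_t\ge0$, and put $j=J(a_t)$. At every level through which the feature rises, at least $j$ other unknown features lie above it. So $V$ rises by at most $w_{j+1}\gamma_td_t\le\frac12\underline Agw_jd_t$. This move does not raise $H$, because $w$ is nonincreasing. The pose then descends through levels with $J\le j$, which lowers $H$ by at least $gw_j\underline Ad_t$.

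Suppose $d_t<0$. Then $n_t\ne0$. Put $j=1+J(b_{n_t,t})$. At every level through which the feature descends, at most $j-1$ others lie above it. So $V$ falls by at least $w_j\gamma_t|d_t|\ge2gw_j|d_t|$. These levels lie above the pose, so $H$ is unaffected. The pose then rises through levels with $J\ge j$, which raises $H$ by at most $gw_j|d_t|$. *qed.*

The next lemma shows that one visit to a group of features has a limited effect, however long it lasts.

**Lemma 4.** *Suppose that during a time interval only features of a set $S$ are sighted, with $\gamma_t\le\bar\gamma$. At its start, let all features of $S$ have value at least $u$, and let the pose have value at least $u-\Delta$, where $\Delta\ge0$. Then the features of $S$ have value at least $u-\bar\gamma\Delta/\underline A$ throughout the interval. The mirror statement holds for upper bounds.*

**Proof of Lemma 4.** Let $\underline b_t$ be the minimum of $u$ and of all values taken on $S$ in the interval up to time $t$. Put $y_t=\max\{\underline b_t-a_t,0\}$. Both updates are convex combinations, so $y_t\le\bar q\,y_{t-1}$ and $\underline b_t\ge\underline b_{t-1}-\bar\gamma y_{t-1}$. Summing the geometric series gives the claim. For upper bounds, negate the solution. *qed.*

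**Proof of Theorem 2.** By balance and (4), $\gamma_t\asymp1/m_t$ whenever $n_t\ne0$. For large $t$, condition (9) thus holds with $g=c/m_t$ and a constant $B$.

Take $h=N$ and any solution with values in $[0,1]$, started at any time. Decreasing $g$ only lowers the nonnegative quantity $V+H$. Lemma 3 therefore gives

$$\sum_t|d_t|/m_t<\infty .$$

Hence $\sum_t\gamma_t|d_t|<\infty$, and every $b_{n,t}$ converges.

If $n_{t-1}=i$ and $n_t=j$, then $a_{t-1}-b_{i,t-1}=(1-A_{t-1}-\gamma_{t-1})d_{t-1}$. This implies

$$|b_{i,t-1}-b_{j,t-1}|\le|d_{t-1}|+|d_t|.$$

Divide by $m_t$ and sum over the switches between $i$ and $j$. The sum is finite, so (2) forces the two limits to agree. By linearity and Lemma 2(i), all $\beta_{n,t}$ converge, with equal limits within each component.

Now let $i$ and $j$ lie in different components. We may assume that the component $S$ of $i$ does not contain the anchor. Start a solution at time $\tau$ with value $1$ on $S$ and $0$ elsewhere. Split the later times into maximal runs of sightings inside $S$ and outside $S$.

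By Lemma 4, a run beginning at time $l$ lowers the minimum on $S$, or raises the maximum on the other features, by at most $C/m_l$. No edge leaves $S$, so these losses total less than $1/4$ when $\tau$ is large. Then $b_{i,t}\ge3/4$ and $b_{j,t}\le1/4$ forever. Lemma 2(ii) with $\omega=(e_i-e_j)^T$ shows that $\beta_{i,\infty}=\beta_{j,\infty}$ has probability zero. *qed.*

**Proof of Theorem 3(a).** Fix a window, and write $T=2^i$ and $\rho=\rho_i$. Windows with $\rho<T^{-1/(N+2)}$ contribute a bounded amount to $\sum\rho_i^N$, and so do windows with $i$ below any fixed constant. For the remaining windows, we show that the solution entering the window at $\mathbf 1$ leaves it with all values at most $1-c\rho^N$. Multiplying these norm bounds and applying Theorem 1 then proves (a).

Split the window into $N+2$ consecutive stages, each containing at least $c\rho T$ disjoint rounds. After the first stage, $c\rho T\le k_{n,t}\le2T$ for all $n\ge1$. So (9) holds with $g=c/T$ and $B=C/\rho$. With this choice,

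$$gB\asymp\frac1{\rho T},\qquad gB\cdot B^N\le CT^{-1/(N+2)}. \tag{10}$$

Put $b_{(N+1)}=0$, and define the deficits

$$D_h=\sum_{j=1}^hB^{1-j}(1-b_{(j)}),\qquad 1\le h\le N+1 .$$

We always have $D_{N+1}\ge B^{-N}$. For $h\le N$, the sum $D_h+V$ is constant. Over any interval of the window after the first stage, $D_h$ therefore gains at least the total decrease given by Lemma 3, minus $gB$.

Fix a small constant $c_1\le1/4$. We treat $h=N,\dots,1$ in stages $2,\dots,N+1$, with $\Lambda=(c_1/2)^{N-h}B^{-N}$. By (10), we may assume $gB\le c_1\Lambda/2$. Suppose that $D_{h+1}\ge\Lambda$ from the start of the stage to the end of the window. We claim that $D_h$ reaches $c_1\Lambda$ during the stage. It then stays at or above $c_1\Lambda/2$, which continues the induction.

Suppose it does not, and put $G=\Lambda B^h/4$. Throughout the stage,

$$1-b_{(h)}\le B^{h-1}D_h<G,\qquad 1-b_{(h+1)}=B^h(D_{h+1}-D_h)>3G .$$

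Thus a set $S$ of exactly $h$ features lies above $1-G$. All others, including the anchor, lie below $1-3G$. Only one feature moves per step, so $S$ is the same throughout the stage.

The span of any two successive rounds contains an *entry*, meaning a pair of times with $n_{t-1}\notin S$ and $n_t\in S$. The stage thus contains at least $c\rho T$ entries, and distinct entries are disjoint. At each entry there are two cases.

- If $a_{t-1}\le1-2G$, then $d_t<-G$, and $1+J(b_{n_t,t})\le h$ after step $t$.
- If $a_{t-1}>1-2G$, then step $t-1$ moved the pose toward a value below $1-3G$ and left it above $1-2G$. Hence $d_{t-1}>G$, and $J(a_{t-1})\le h$ after that step.

In either case Lemma 3 yields a decrease of at least $\frac12\underline Agw_hG=\underline AgB\Lambda/8$. By (10), the total is at least $c_2\Lambda$, where $c_2$ does not depend on $c_1$. Choosing $c_1\le c_2/2$ gives $D_h\ge2c_1\Lambda-gB>c_1\Lambda$ at the end of the stage. This contradiction proves the claim.

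Throughout the last stage, therefore, $1-b_{(1)}=D_1\ge c\rho^N$. After any step of that stage, the pose is at most $1-\underline Ac\rho^N$. *qed.*

**Proof of Theorem 3(b).** Put $\ell_h=\lceil(h\log^2(h+1))^{1/N}\rceil$. Then $\sum_h\ell_h^{-N}<\infty$, while $\sum_h\ell_h^{-p}=\infty$ for $p<N$.

We build the schedule in phases $h=1,2,\dots$. Write $\ell=\ell_h$, and let $[n]^\ell$ denote $\ell$ consecutive sightings of feature $n$. Choose $\ell'\ge1$ with $\bar q^{\,\ell'}\le\ell^{-N}$. A phase has three parts.

1. Cycle through $1,\dots,N$ until $m_t$ reaches a new power of two $T\ge2N\ell$, with $k_{n,t}\ge T/(2N)$ for all $n\ge1$.
2. Repeat the round $0,[1]^\ell,\dots,[N]^\ell$ exactly $\lfloor T/(2N\ell)\rfloor$ times. Then prolong the final run of feature $N$ by an amount specified below.
3. For each $j=1,\dots,N-1$ in turn, repeat $[N]^{\ell'},j$ until the lower bound in (4) guarantees $\prod(1-\gamma_t)\le\ell^{-N}$, where the product runs over these sightings of $j$. Finish with $[N]^{\ell'}$.

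Part 3 is finite, and its length does not depend on the prolongation. Make the prolongation so long that the gains $\gamma_t$ of feature $N$ in part 3 sum to at most $\ell^{-N}$.

The rounds of part 2 lie in one window, which has $\rho_i\ge1/(4N\ell)$. So $\sum\rho_i^p=\infty$ for $p<N$. Each phase also contributes at least $c/\ell$ to (2) for every pair $\{j-1,j\}$. So the switching graph is connected when $N\ge2$.

Consider a solution that enters the phase with the pose and all unknown features in $[u,1]$, where $u\ge0$. Part 1 preserves this, since it avoids the anchor. For $j\ge1$, let $\Delta_j\ge0$ be the largest shortfall below $u$ of the features $j,\dots,N$ during part 2. Put $\Delta_0=1$.

In each round, the pose starts the block $[j]^\ell,\dots,[N]^\ell$ with value at least $u-\Delta_{j-1}-\bar q^{\,\ell}$. Apply Lemma 4 with $\bar\gamma=C/T$ to each such block, including the prolonged one. This gives

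$$\Delta_j\le\frac C\ell\big(\Delta_{j-1}+\bar q^{\,\ell}\big),\qquad\text{and hence}\qquad\Delta_N\le C\ell^{-N}.$$

During part 3, feature $N$ therefore stays at or above $u'=u-\Delta_N-\ell^{-N}$. After each run $[N]^{\ell'}$, the pose is at least $u'-\ell^{-N}$. Each unknown feature $j<N$ thus ends at or above $u'-2\ell^{-N}$.

The whole phase lowers the bound $u$ by at most $C\ell_h^{-N}$. A solution started at $\mathbf 1$ at the beginning of a sufficiently late phase consequently has all entries at least $1/2$ at the end of every later phase. By Lemma 2(ii), the map is not recovered. *qed.*

## Appendix C: Convergence Speed

Work in the setting of Theorem 4. Let $(v_1,\dots,v_N)$ be a positive Perron vector of $\Gamma$, and put $v_0=0$. The sequence $f_t=(1-q)\sum_{l\ge0}q^lv_{n_{t-l}}$ is positive and periodic. It satisfies

$$f_t=qf_{t-1}+(1-q)v_{n_t},\qquad\sum_{1\le t\le L:\ n_t=n}f_{t-1}=L_n\varrho\,v_n\quad(n\ge1). \tag{11}$$

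**Lemma 5.** *Uniformly in $0\le\tau\le t$, every entry of $\Phi(t,\tau)\mathbf 1$ is $\asymp\big((\tau+1)/(t+1)\big)^\lambda$.*

**Proof of Lemma 5.** Let $\Psi_k=\Phi(kL,(k-1)L)$. In the $k$-th period we have $A_t=1-q+O(1/k)$. At sightings of $n\ge1$, we also have $\gamma_t=\kappa/(kL_n)+O(k^{-2})$.

Start this period at $(f_0,v_1,\dots,v_N)$. The features move by $O(1/k)$, so the pose equals $f_t+O(1/k)$ throughout. By (11), feature $n$ ends at

$$v_n+\frac{\kappa}{kL_n}\sum_{1\le t\le L:\ n_t=n}(f_{t-1}-v_n)+O(k^{-2})=(1-\lambda/k)v_n+O(k^{-2}).$$

Similarly, $\Psi_ke_*$ has pose entry $q^L+O(1/k)$ and feature entries $O(1/k)$.

Put $x_k^\pm=(f_0\pm D/k,v_1,\dots,v_N)$. By linearity, the pose entry and the feature entries of $\Psi_kx_k^\pm$ are

$$f_0\pm q^LD/k+O(1/k+D/k^2)\qquad\text{and}\qquad(1-\lambda/k)v_n+O((1+D)/k^2),$$

with implied constants independent of $D$. Since $q^L<1$, we can fix a large $D$, then $C$, and then $k_0$, so that for $k\ge k_0$

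$$\Psi_kx_k^+\le\Big(1-\frac\lambda k+\frac C{k^2}\Big)x_{k+1}^+,\qquad\Psi_kx_k^-\ge\Big(1-\frac\lambda k-\frac C{k^2}\Big)x_{k+1}^- .$$

For large $k_0$, all entries of $x_k^\pm$ are $\asymp1$. The product of either family of factors over periods $k$ to $k'$ is $\asymp(k/k')^\lambda$. Since the $\Psi_k$ are nonnegative, this proves the lemma across complete periods from $k_0$ on. Only boundedly many steps remain, and (5) accounts for them. *qed.*

**Proof of Theorem 4.** The statement on expectations follows from $E[X_t]=\Phi(t,0)X_0$ and Lemma 5. By (7), (8), Lemma 5, and $\gamma_l\le C/l$,

$$\operatorname{Var}(\beta_{n,t})\le C\,t^{-2\lambda}\sum_{l=1}^tl^{2\lambda-2}.$$

For the lower bound, note that $\xi_l$ is independent of all other noise variables and has variance at least $c$. It enters $X_l$ through a vector that is at least $e_*$.

In the next $L$ steps, every unknown feature is sighted with $\gamma_t\ge c/l$, and all diagonal entries of the $W_t$ are at least $\underline A$. Hence $\Phi(l+L,l)e_*\ge(c/l)\mathbf 1$. By Lemma 5, the coefficient of $\xi_l$ in $\beta_{n,t}$ is at least $(c/l)(l/t)^\lambda$ for $l\le t-L$. Thus

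$$\operatorname{Var}(\beta_{n,t})\ge c\,t^{-2\lambda}\sum_{l=1}^{t-L}l^{2\lambda-2}.$$

Evaluating the sums and adding the squared mean, which is $O(t^{-2\lambda})$, gives the three cases. *qed.*

**Proof of Theorem 5.** (a) On the loop, (11) gives $f_{t-1}=\varrho v_{n_t}$ whenever $n_t\ne0$. So $f$ is multiplied by $q+(1-q)/\varrho$ at each unknown feature, and by $q$ at the anchor. Periodicity forces $q\,(q+(1-q)/\varrho)^N=1$. Solving for $\varrho$, we obtain

$$1-\varrho=\frac{1-q^{1/N}}{1-q^{(N+1)/N}},$$

which is the stated formula.

(b) The expected error is the solution started at $\mathbf 1$. Call one minus a value its *shortfall*, and put $\phi=\bar q^{1/2}$. Suppose that before lap $k$, each feature $n\ge1$ has shortfall at most $\Pi\phi^n$, where $\Pi\ge1$. For $k=1$ this holds with $\Pi=1$.

After the anchor is sighted, the shortfall of the pose is at most $1\le\Pi/(1-\phi)$. By induction on $n$, after feature $n$ it is at most

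$$\phi^2\,\frac{\Pi\phi^{n-1}}{1-\phi}+\Pi\phi^n=\frac{\Pi\phi^n}{1-\phi}.$$

By (4), the shortfall of feature $n$ grows during this lap by at most $\gamma_t\Pi\phi^{n-1}/(1-\phi)\le(C/k)\Pi\phi^n$. Here $C\ge1$ depends only on $\sigma_\pm$. After $k$ laps, the shortfall of feature $N$ is therefore at most

$$\phi^N\prod_{j=1}^k(1+C/j)\le(k+1)^C\phi^N .$$

This is the stated bound, with $c=\log(1/\phi)$. *qed.*
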